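# Active Learning of Minimal One-Clock Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angluin's $L^*$ algorithm learns a finite automaton in polynomial time, and its hypotheses are never larger than the minimal automaton. For deterministic one-clock timed automata, Xu, An and Zhan gave a learner that terminates with a correct automaton, at exponential worst-case cost. In this paper, we study how far the two guarantees of $L^*$ can be recovered. For a target with $n$ locations and maximum constant $\kappa$, written in binary, we give a polynomial-time learner whose hypotheses have at most $\min\{2n(\kappa+1),n^3\}$ locations. A minimal automaton is then obtained without further queries in time $n!\cdot\mathrm{poly}$. We also prove that larger hypotheses cannot be avoided. A learner that never exceeds the minimal size, such as that of Xu et al., needs $2^{\Omega(n)}$ queries. For $\kappa\le n/\log^3 n$, polynomially many queries require hypotheses with $\Omega(n\kappa/\log n)$ locations.

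**Keywords:** Active Learning · Timed Automata · Minimization · Query Complexity.

## 1 Introduction

In active automata learning [3], a learner identifies an unknown language with the help of a teacher. A membership query asks for the label of one word. An equivalence query proposes a hypothesis, which the teacher accepts or refutes with a counterexample. For finite automata, the $L^*$ algorithm offers more than correctness. It runs in polynomial time, and it reaches the minimal automaton without ever proposing a larger one.

Timed automata [1] add clocks to this picture, and the learner does not see when a clock is reset. For deterministic one-clock timed automata (DOTAs), An et al. [2] enumerate the possible resets. Xu, An and Zhan [17] leave the choice to an SMT solver. Their main theorem states that the resulting algorithm terminates and returns a correct DOTA; its worst-case cost is exponential. Resets also affect the size of the result. Equivalent DOTAs can reset at different places, and a poor choice can turn four locations into arbitrarily many (Example 1).

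In this paper, we strengthen the theorem of [17] by bounding the number of queries and the size of the hypotheses together (Theorem 1). The teacher is the same and gives no reset information. With polynomially many queries, our algorithm returns a DOTA with the least possible number $n$ of locations. It runs in polynomial time up to and including the last query, and all its hypotheses have at most $\min\{2n(\kappa+1),n^3\}$ locations. Only the final minimization is exponential, and only in $n$. A second mode keeps every hypothesis within $n$ locations, using polynomially many equivalence queries and $n!\cdot\mathrm{poly}$ membership queries.

Three lower bounds show that these guarantees are close to the best possible. Hypotheses within $n$ locations force $2^{\Omega(n)}$ queries, so no improvement of the solver can make the algorithm of [17] polynomial. The size bound $2n(\kappa+1)$ is optimal up to a factor $O(\log n)$ when $\kappa\le n/\log^3n$. Both results are unconditional. Finally, minimizing a DOTA is NP-complete, and it has no $2^{o(n)}\cdot\mathrm{poly}$ algorithm under the Exponential Time Hypothesis (ETH).

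Section 2 fixes notation. Section 3 presents the algorithm, and Section 4 adapts it to timed Mealy machines. Section 5 gives the lower bounds, and Section 6 concludes. The proofs are in the appendices.

*Related work.* Active learning has been studied for event-recording automata [8], Mealy machines with one timer [14], and deterministic timed automata with several clocks [13,16]. For DOTAs, a polynomial bound is obtained in [2] when the teacher reveals resets. The worst-case bounds given in [2,13,16,17] for a normal teacher are exponential. Doveri, Ganty and Srivathsan [6] recently defined a canonical DOTA and learned it, again with an exponential bound. Their automaton resets whenever possible. It is minimal within a syntactic subclass, but not among all DOTAs. Verwer et al. [15] showed that inequivalent DOTAs differ on a short word, and used this for identification in the limit.

We reuse several ideas. Aligning clocks by a delay before comparing two words comes from [17]. Half-integral words and the policy of resetting whenever possible come from [6]. Our table extracts suffixes from counterexamples as in [12], refines guards as in [7], and uses invariance under retiming as in [4]. Checking the evidence that a hypothesis must be large, and the adversary in our lower bounds, follow the certificate method of [9,10]. Two of our reset strategies adapt the standard approximation and branching algorithms for hitting sets (see [5]). Theorem 4 was suggested by integrality gaps for label cuts [18].

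## 2 Preliminaries

We write $\frac12\mathbb N=\{0,\frac12,1,\dots\}$ and call the elements of $\mathbb N+\frac12$ *midpoints*. Logarithms are binary. A *word* is a finite sequence of actions from $\Sigma$ and non-negative delays, where adjacent delays are added. The *date* of an action is the sum of the delays before it.

**Definition 1 (DOTA).** A DOTA has finitely many locations, an initial location, a set of accepting locations, and finitely many transitions $(q,a,I,b,q')$. The guard $I$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$, and the bit $b$ says whether the clock is reset. For each $q$ and $a$, the guards partition $\mathbb R_{\ge0}$.

Thus all automata are complete, as in [17]. A *state* is a pair $s=(q,y)$ of a location and a clock value. A delay $d$ leads to $s+d=(q,y+d)$. An action $a$ takes the transition whose guard contains $y$. It leads to $s\cdot a=(q',0)$ if this transition resets, and to $s\cdot a=(q',y)$ otherwise. Runs start with clock value $0$, and a word is accepted if it ends in an accepting location. We write $L(w)\in\{0,1\}$ for membership of $w$ in $L$.

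The *constants* of a DOTA $\mathcal A$ are $0$ and the finite endpoints of its guards. They form a set $K$ with maximum $\kappa$, and $K-K$ is the set of their differences. The open intervals that remain when $K$ is removed from $\mathbb R_{\ge0}$ are the *gaps*. All states $(q,y)$ with $y>\kappa$ accept the same words, and we denote them by $(q,\infty)$.

The bit size of $\mathcal A$, with binary constants, is $\|\mathcal A\|$. We write $n(L)$ for the least number of locations of a DOTA recognizing $L$, and call such a DOTA *minimal*.

The learner knows only $\Sigma$. It may ask for $L(w)$ or submit a DOTA. Counterexamples are arbitrary words with rational delays, and $\ell$ is their maximum bit size.

## 3 Learning Algorithm

The algorithm keeps two automata. An observation table provides an internal DOTA $\mathcal H$, which may have far too many locations and is never shown to the teacher. From $\mathcal H$ we construct an equivalent hypothesis $\mathcal B$, choosing the resets afresh.

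The difficulty is that $\mathcal H$ is only a guess, so its language need not have any small automaton. We therefore check the reason for every new location of $\mathcal B$ by membership queries. A failed check is a counterexample to $\mathcal H$. If all checks pass, the target itself limits the size of $\mathcal B$.

Throughout this section, $\mathcal A$ is any DOTA for the target language $L$. It has $n$ locations, constants $K$ and maximum constant $\kappa$.

### 3.1 Comparison of states

Two states of a DOTA are *equivalent*, written $s\sim s'$, if they accept the same words.

**Definition 2 (Idle states and types).** A state $s$ is *idle* if $s\sim s+d$ for all $d\ge0$. The *type* of a pair of states $(p,y),(q,z)$ consists of $p$, $q$, the results ($<$, $=$ or $>$) of comparing $y$ and $z$ with each constant, and the results of comparing $y-z$ with each difference of constants.

**Lemma 1 (Comparison of states).** *The following hold in every DOTA.*

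1. *If $s\sim s+d$ for some $d>0$, then $s$ is idle. If $(p,y)$ is idle, then so is $(p,y')$ for every $y'$ in the same gap.*
2. *Whether two states are equivalent depends only on their type.*
3. *Equivalence of states with rational clock values is decidable in polynomial time. For inequivalent states, a separating word can be computed in polynomial time.*

### 3.2 Timed observation table

A row of the table is a word together with the clock value that $\mathcal H$ assigns to it. The table uses a guess $M$ for $\|\mathcal A\|$, initially $1$, and the long delay $\Omega=2^M$.

**Definition 3 (Observation table).** A table has the following parts.

- A set $E$ of suffixes, initially $\{\epsilon\}$.
- A set of *rows* $(u,x)$, where $u$ is a word and $x$ is $0$ or a midpoint. The first row is $(\epsilon,0)$.
- For each row, a finite set of integer *cut points* in $[x,\infty)$. It is initially $\{0\}$ if $x=0$, and empty otherwise. The cut points, and the intervals left when they are removed from $[x,\infty)$, are the *cells* of the row.
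- For each row, action $a$ and cell $I$, an *entry*, identified by its *sample* $x_0=\min(I\cap\frac12\mathbb N)$. If $I$ is not a point, then $x_0$ is a midpoint and the entry has a status: *unknown* (initially), *reset* or *keep*.

When $u$, $x$ and $a$ are clear, we write
$$W(t)=u\cdot(t-x)\cdot a .$$
The *successor* of an entry is $(W(x_0),x_0)$ if its status is keep, $(W(x_0)\cdot\Omega,0)$ if its status is unknown, and $(W(x_0),0)$ otherwise. Two pairs $(v,x)$ and $(v',x')$ *match* if $x=x'$ and $L(ve)=L(v'e)$ for all $e\in E$. We *close* the table by adding successors that match no row as new rows, one at a time.

A closed table defines $\mathcal H$. Its locations are the rows, $(\epsilon,0)$ is initial, and $(u,x)$ is accepting iff $u\in L$. Each entry gives an $a$-transition with guard $I$ to the row matching its successor. This transition resets unless the status is keep. A guard that begins at a midpoint $x$ is extended down to $0$.

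A word on which $\mathcal H$ disagrees with $L$ is used to *repair* the table. A repair adds a suffix, adds a cut point, or settles an unknown status. If the table outgrows the bounds implied by $M$, it is restarted with $M$ doubled. Appendix A.2 gives the procedure.

**Lemma 2 (Progress).** *The number of repairs and the size of $\mathcal H$ are bounded by a polynomial in $\|\mathcal A\|$ alone. Maintaining the table takes time polynomial in $\|\mathcal A\|$ and the maximum size of the words used for repairs.*

### 3.3 Hypothesis construction

Fix $\mathcal H$, with constants $K_{\mathcal H}$. The locations of $\mathcal B$ will be shifted copies of locations of $\mathcal H$.

**Definition 4 (Nodes).** A *node* $(u,x,s)$ consists of a word $u$, an *age* $x\in\frac12\mathbb N$, and a state $s=(p,y)$ of $\mathcal H$ equivalent to the state reached by $u$. If $s$ is idle, we take $y=\infty$ and call the node idle. Otherwise we require either $x\in\mathbb N$ and $y\in K_{\mathcal H}$, or $x\in\mathbb N+\frac12$ and $y\in K_{\mathcal H}+\frac12$.

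The *range* of the node is $[x,\infty)$ if $x$ is an integer, and $(x-\frac12,\infty)$ otherwise. For $t$ in the range, put $s(t)=(p,y+t-x)$. This is the state that $\mathcal B$ will simulate at this node when its own clock reads $t$. The *cells* of the node are the maximal intervals of the range on which the clock of $s(t)$ equals one constant or stays in one gap. An idle node has a single cell.

A *task* consists of a node, an action $a$ and a cell $I$. Its *time* is $t_0=\min(I\cap\frac12\mathbb N)$ and its *outcome* is $s'=s(t_0)\cdot a$. The task is *free* if $I$ is a point or $s'$ is idle. Otherwise it is *forced* if the transition of $\mathcal H$ resets, and *rigid* if it does not.

**Definition 5 (Sweep).** A sweep starts from a set of nodes of age $0$, called *roots*. It processes the tasks of all nodes in order of nondecreasing time. For each task it uses the first rule that applies.

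1. If the task is not rigid and $s'$ is equivalent to the state of a root, add a resetting transition to that root.
2. If the task is forced, stop and *report* the new root $(W(t_0+\frac14),0,s')$.
3. If $s'\sim\hat s(t_0)$ for an existing node $(\hat u,\hat x,\hat s)$, add a non-resetting transition to that node.
4. Create the node $(W(t_0),t_0,s')$ as a child of the current node, and add a non-resetting transition to it. The child is called free or rigid according to the task.

Each added transition has action $a$ and guard $I$.

The order ensures $\hat x\le t_0$ in Rule 3. The nodes form one tree for each root. A free node $(u,x,s)$ can be *promoted* to a root $(u,0,s)$ for later sweeps. The first root consists of $\epsilon$ and the initial state of $\mathcal H$. Every other root comes from a report or a promotion.

A sweep that finishes all its tasks defines $\mathcal B$. The first root is initial, and a node is accepting if its state is. Transitions below the range of a node are chosen arbitrarily.

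To *check* two words $v,v'$ that reach inequivalent states of $\mathcal H$, we compute a separating word $e$ and query $ve$ and $v'e$. The check fails if either answer disagrees with $\mathcal H$. If it passes, $v$ and $v'$ reach inequivalent states of $\mathcal A$ as well. A sweep makes the following checks.

- **(C1)** For a new node: $W(t_0)$ against $\hat u\cdot(t_0-\hat x)$, for every earlier node $(\hat u,\hat x,\hat s)$.
- **(C2)** For a new free node or a reported root: its word against the word of every current root.
- **(C3)** For a new rigid node: $W(t_0)$ against $W(t_0+\frac14)$.
- **(C4)** For a reported root: $W(t_0+\frac18)\cdot\frac18$ against $W(t_0+\frac14)$.

These pairs are indeed inequivalent in $\mathcal H$. For (C1) and (C2), this is because Rules 3 and 1 did not apply. For (C3) and (C4), it follows from Lemma 1(1), since $s'$ is not idle.

For the analysis, let $(q,y)$ be the state of $\mathcal A$ after the word of a node of age $x$. We call $q$ the *target location* and $y-x$ the *lag* of the node. The node is *genuine* if $y=0$.

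**Lemma 3 (Properties of sweeps).** *A finished sweep yields a DOTA equivalent to $\mathcal H$. Moreover, as long as no check fails:*

1. *Every reported root is genuine.*
2. *A child has the same lag as its parent, unless it is free and genuine.*
3. *Two nodes of a sweep whose lags are equal, or both exceed $\kappa$, have different target locations, unless they are roots that were added at the same time.*

### 3.4 Choice of resets

The roots determine where $\mathcal B$ resets. Neither extreme choice is good in general.

*Example 1.* Let $L$ consist of an $a$ at an integer date in $[1,m]$, followed by an $f$ at date $m+1$. Without resets, four locations suffice, including the sink. Resetting on every $a$ gives $m+3$ locations. If $f$ must instead come one time unit after $a$, the two counts are exchanged. $\lhd$

We use three strategies. Each starts with only the first root, and begins a new sweep whenever it adds roots.

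- **Eager.** Add every reported root. Promote every free node as soon as it has been created and checked.
- **Lazy$(N)$.** Add every reported root. When one tree reaches $N+1$ nodes, promote all its free nodes. Give up after $N$ unfinished sweeps.
- **Exact$(N)$.** Add every reported root. When the total number of nodes reaches $N+1$, branch over the free nodes and promote one in each branch. Abandon branches with more than $N$ roots.

The idea behind the last two is that more than $n$ nodes cannot share one lag. An overflow therefore shows that $\mathcal A$ resets at one of the free nodes. This can happen at most $n-1$ times if that node is promoted each time.

**Lemma 4 (Size of hypotheses).** *Unless a check fails, the following hold.*

1. *Eager returns a DOTA with at most $2n(\kappa+1)$ locations.*
2. *Lazy$(N)$ returns a DOTA with at most $N^3$ locations or gives up. It does not give up if $N\ge n$.*
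3. *Exact$(N)$ returns a DOTA with at most $N$ locations or exhausts its branches. It succeeds if $N\ge n$.*

*Eager, Lazy$(N)$ and each branch of Exact$(N)$ take time polynomial in $\|\mathcal H\|$ and $N$. Exact$(N)$ performs at most $2\cdot N!$ sweeps.*

By Lazy and Exact we mean running these strategies for $N=1,2,\dots$ until one run succeeds.

### 3.5 Main algorithm and correctness

> **Algorithm 1: Learning a minimal DOTA**
>
> *Input:* the alphabet $\Sigma$ and a mode, *fast* or *frugal*.
>
> 1. Initialize the table.
> 2. Close the table and build $\mathcal H$.
> 3. In fast mode, let $\mathcal B$ be the smaller of the results of Eager and Lazy. In frugal mode, let $\mathcal B$ be the result of Exact. If a check fails on a word $w$, repair the table with $w$ and go to line 2.
> 4. Submit $\mathcal B$. If the teacher returns a counterexample $w$, repair the table with $w$ and go to line 2.
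> 5. Run Exact on $\mathcal H$ without checks and return the result.

A counterexample in line 4 can be used for a repair because $\mathcal B$ is equivalent to $\mathcal H$. If a correct automaton is enough, line 5 can be omitted.

**Theorem 1 (Correctness, size and complexity).** *Let $L$ be recognized by a DOTA $\mathcal A$ with $n$ locations and maximum constant $\kappa$. Algorithm 1 returns a minimal DOTA for $L$ after $\mathrm{poly}(\|\mathcal A\|)$ equivalence queries, in time $n!\cdot\mathrm{poly}(\|\mathcal A\|,\ell)$. In addition:*

1. *In fast mode, lines 1–4 take time $\mathrm{poly}(\|\mathcal A\|,\ell)$ in total, so the number of all queries is polynomial. Every hypothesis has at most $\min\{2n(\kappa+1),\,n^3\}$ locations.*
2. *In frugal mode, every hypothesis has at most $n(L)$ locations.*

## 4 Extension to Deterministic Timed Mealy Machines

A complete deterministic timed Mealy machine (DTMM) [17] has an output on each transition in place of accepting locations. For a word $w$ with at least one action, let $L(w)$ be the last output. This function determines all output sequences. Two states are equivalent if they give the same outputs on all words.

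The algorithm needs four changes. The set $E$ starts empty. The transition of an entry outputs $L(W(x_0))$. Sweeps copy outputs from $\mathcal H$. Repairs have one more case, given in Appendix B.

**Theorem 2 (Learning DTMMs).** *Theorem 1 also holds for complete DTMMs.*

## 5 Lower Bounds

The first two bounds apply to all deterministic learners, regardless of running time. The returned automaton counts as a hypothesis. In both bounds, the targets and the counterexamples have size polynomial in $n$.

### 5.1 Hypotheses of minimal size

**Theorem 3.** *Let $m\ge1$ and $n=18m+14$. A learner whose hypotheses always have at most $n(L)$ locations makes at least $2^m-1$ queries on some target with nine actions, $n$ locations and constants at most $n$.*

Algorithm 1 of [17] is such a learner. Its hypotheses have at most $N$ locations, and it raises $N$ only when its constraints $C_1\wedge C_2\wedge C_3'\wedge C_4$ are unsatisfiable. For $N=n(L)$, the resets and suitably numbered locations of a minimal DOTA satisfy these constraints. Hence $N$ never exceeds $n(L)$, and that algorithm needs exponentially many queries in the worst case.

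### 5.2 Hypotheses of larger size

**Theorem 4.** *Let $r\ge1$, $\kappa\ge18$ and $n\ge2r\kappa\log\kappa$ be integers. Consider the targets with five actions, at most $n$ locations and constants at most $\kappa$. A learner whose hypotheses on these targets have at most $n\kappa/(72r)$ locations makes at least $2^r/\log\kappa-1$ queries on one of them.*

Fix $d$ and take $r=(d+2)\lceil\log n\rceil$. For large $n$ and $18\le\kappa\le n/\log^3n$, a learner limited to $n^d$ queries then needs hypotheses with $\Omega(n\kappa/\log n)$ locations. In this range the fast mode is optimal up to a factor $O(\log n)$. In particular, no polynomial learner can guarantee $O(n^{2-\varepsilon})$ locations for any $\varepsilon>0$.

### 5.3 Minimization

**Theorem 5.** *Deciding whether a given DOTA has an equivalent DOTA with at most $N$ locations is NP-complete, even for $\kappa=3$. Under ETH, DOTAs with $n$ locations cannot be minimized in time $2^{o(n)}\cdot\mathrm{poly}(\|\mathcal A\|)$.*

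Here the alphabet is part of the input.

## 6 Conclusion

We showed that minimal DOTAs and DTMMs can be learned with polynomially many queries, and that polynomial time suffices for hypotheses whose number of locations depends only on $n$. In contrast to finite automata, an efficient learner for DOTAs must pass through hypotheses that are much larger than the target.

Two quantitative gaps remain. The cost of minimal hypotheses lies between $2^{\Omega(n)}$ and $n!\cdot\mathrm{poly}$. For unrestricted constants, the best hypothesis size of a polynomial learner lies between $n^{2-o(1)}$ and $n^3$. The algorithm has not been implemented, and we make no claim about its practical performance.

## Appendix A: Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

In this proof $K$ and $\kappa$ refer to the DOTA in question. Let $\sim_i$ be equivalence on words with at most $i$ actions, and define *$i$-idle* accordingly. For $i>0$, we have $s\sim_i s'$ iff the two states agree on acceptance and
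$$(s+d)\cdot a\ \sim_{i-1}\ (s'+d)\cdot a\qquad\text{for all }d,a.\tag{1}$$
Delays preserve $\sim_i$. A state $s$ is $i$-idle iff, for each $a$, the $\sim_{i-1}$-class of $(s+d)\cdot a$ does not depend on $d$. We first prove parts 1 and 2 for each $\sim_i$, by induction. The case $i=0$ is trivial.

*Part 1.* If $s\sim_i s+d$ with $d>0$, then $s\sim_i s+jd$ for all $j\in\mathbb N$. For large $j$ this state has clock above $\kappa$ and is idle. So $s$ is $i$-idle.

Now let $(p,y)$ be $i$-idle. Larger clock values are then $i$-idle too, so let $y'<y$ lie in the same gap. For small $\varepsilon>0$, one $a$-transition is taken on all of $[y',y+\varepsilon]$; let it lead to $q$. If it resets, all its successors coincide. Otherwise $(q,y)\sim_{i-1}(q,y+\varepsilon)$. By induction $(q,y')$ is $(i-1)$-idle, so all these successors are $\sim_{i-1}$-equivalent. Hence $(p,y')$ is $i$-idle.

It follows that the infimum $\tau(p)$ of the $i$-idle clock values at $p$ is a constant.

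*Part 2.* Let $(p,y)\sim_i(q,z)$, and let $(p,y'),(q,z')$ have the same type. If one of the first two states is $i$-idle, then all four are, and
$$(p,y')\sim_i(p,y)\sim_i(q,z)\sim_i(q,z').$$
Otherwise, the two states become $i$-idle after the same delays, so $\tau(p)-y=\tau(q)-z$. Thus $y-z\in K-K$, and therefore $y'-z'=y-z$. If $y'\ge y$, we conclude by letting time pass.

If $y'<y$, then $y,y'$ lie in one gap, and so do $z,z'$. Condition (1) for the primed pair is clear when $d\ge y-y'$. For smaller $d$, the two transitions are those taken from $(p,y)$ and $(q,z)$. There are three cases.

- If both reset, the successors are the same as for the unprimed pair.
- If neither resets, the successor pair has the same type as for the unprimed pair, and induction applies.
- Suppose the first resets to $p_1$ and the second leads to $q_1$ without reset; the opposite case is symmetric. Then $(q_1,z)\sim_{i-1}(p_1,0)\sim_{i-1}(q_1,z+\varepsilon)$ for small $\varepsilon>0$. Part 1 gives $(q_1,z'+d)\sim_{i-1}(q_1,z)\sim_{i-1}(p_1,0)$.

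*Part 3.* For fixed $p,q$, the types are faces of an arrangement of $O(|K|^2)$ lines. So there are polynomially many, and we can compute a rational representative of each. The decreasing sequence $\sim_i$ therefore reaches $\sim$ after polynomially many steps. This also gives parts 1 and 2 for $\sim$.

For $s=(p,y)$ and $s'=(q,z)$, the type of the successor pair in (1) can change only when $y+d$ or $z+d$ lies in $K-K$. It suffices to test $d=0$, these delays, the mean of each two consecutive ones, and the largest plus one. Thus the types in $\sim_i$ can be computed from those in $\sim_{i-1}$ in polynomial time.

A separating word is obtained by following violations of (1) down to a difference in acceptance. Each step adds one bit of precision and at most $\kappa+1$ to the clock values. ∎

### A.2 Proof of Lemma 2

Assume first that $M\ge\|\mathcal A\|$, so $\Omega>\kappa$. We maintain the following for every row $(u,x)$, where $y$ is the clock of $\mathcal A$ after $u$.

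- **(I1)** $x=0$ or $x\in K-K+\frac12$.
- **(I2)** Either $y>\kappa$ and the row has only its initial cut points, or $y-x\in K$ and $c+y-x\in K$ for every cut point $c$.
- **(I3)** A status reset or keep correctly describes the last transition of $\mathcal A$ on $W(x_0)$.

New rows satisfy these conditions. After a point cell, the clock of $\mathcal A$ is in $K$ or above $\kappa$. After status reset it is $0$, and after status unknown it exceeds $\kappa$. After status keep, $y-x$ is unchanged, and $x_0$ is $x$ or a cut point plus $\frac12$.

Let $T(t)$ be the last transition of $\mathcal A$ on $W(t)$. By (I2), $T$ can change only at integers $c$ with $c+y-x\in K$. Call these integers *admissible*. Adding one as a cut point preserves (I2).

*Locating an error.* We keep a row $(u,x)$ and a word $e$ such that $L(ue)$ differs from the verdict of $\mathcal H$ on $e$, started in this row with clock $x$. Initially the row is $(\epsilon,0)$ and $e$ is the given word. By the choice of accepting rows, $e$ contains an action. Write $e=(x_1-x)\cdot a\cdot e'$.

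We may assume $x_1\in\frac12\mathbb N$. Indeed, let the actions of $e$ have dates $x_i-x$. Replace each $x_i$ by $\theta(x_i)$, where $\theta$ is an increasing bijection of $\mathbb R_{\ge0}$ with $\theta(t+1)=\theta(t)+1$. This preserves all comparisons of $x_i$ and $x_i-x_j$ with integers. By (I2) it preserves the runs of both automata. If $x_1\notin\mathbb N$, choose $\theta(x_1)=\lfloor x_1\rfloor+\frac12$, which is at least $x$. If $e$ has $l$ actions, we can make all $\theta(x_i)$ multiples of $1/(2l+2)$, so sizes stay polynomial.

Consider the entry for $a$ whose cell $I$ contains $x_1$. Its sample satisfies $x_0\le x_1$. Let $(v,x')$ be its successor and $(u',x')$ the matching row. Put $e''=(x_1-x_0)\cdot e'$ if the status is keep, and $e''=e'$ otherwise. The verdict of $\mathcal H$ on $e''$ from $(u',x')$ equals its verdict on $e$ from $(u,x)$.

If $L(u'e'')=L(ue)$, continue with $(u',x')$ and $e''$, which has fewer actions. If not, and $L(ve'')\ne L(u'e'')$, add $e''$ to $E$ and stop. In the remaining case
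$$L(ve'')\ne L(W(x_1)\,e'),\tag{2}$$
so $I$ is not a point.

*Settling a status directly.* Suppose the status is unknown and $L(W(x_0)e')\ne L(W(x_0)\cdot\Omega\cdot e')$. Bisection finds $t\in\frac14\mathbb N$ with
$$L(W(x_0)\cdot t\cdot e')\ne L(W(x_0)\cdot(t+\tfrac14)\cdot e').$$
We have $T(x_0)=T(x_0+\frac14)$. So $L(W(x_0+\frac14)\cdot t\cdot e')$ equals the left side if this transition resets, and the right side otherwise. Set the status accordingly and stop.

*The other cases.* Put $\delta(t)=x_1-t$ if the status is keep, and $\delta(t)=0$ otherwise. Let $g(t)=L(W(t)\cdot\delta(t)\cdot e')$. By (2), and since the previous case did not apply, $g(x_0)\ne g(x_1)$. Bisection finds $z\in\frac14\mathbb N\cap[x_0,x_1)$ with $g(z)\ne g(z+\frac14)$. For midpoints $t\in[x_0,z]$ define a predicate $P(t)$ by
$$\begin{aligned}
&L(W(t)\cdot\delta(z)\cdot e')\ne L(W(t+\tfrac14)\cdot\delta(z+\tfrac14)\cdot e')&&\text{if the status is keep,}\\
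&L(W(t)\cdot(z-t)\cdot e')\ne L(W(t+\tfrac14)\cdot(z-t)\cdot e')&&\text{otherwise.}
\end{aligned}$$
Call a transition *contrary* if it resets in the first case, or does not reset in the second. Recall that $T(t)=T(t+\frac14)$.

If $T(t)$ is not contrary, both words in $P(t)$ read $e'$ from the same state, so $P(t)$ is false. If $T(t)$ is contrary, they read $e'$ from its destination, with clock values $\delta(z)$ and $\delta(z+\frac14)$ in the first case, and $z+y-x$ and $z+\frac14+y-x$ in the second. Hence $P(t)$ depends only on $T(t)$.

Let $t^*$ be the largest midpoint that is at most $z$. Suppose $T$ is constant on $[t^*,z+\frac14]$. Then this transition is contrary, because $g$ is constant along any other transition. The two values compared in $P(t^*)$ are then $g(z)$ and $g(z+\frac14)$, so $P(t^*)$ holds. We finish as follows.

- If $P(t^*)$ is false, then $T$ changes on $[t^*,z+\frac14]\subseteq[t^*,t^*+1]$. So $t^*+\frac12$ is admissible and lies in $I$. Add it as a cut point.
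- If $P(t^*)$ is true and $P(x_0)$ is false, bisection finds midpoints $t,t+1$ on which $P$ differs. Add the admissible cut point $t+\frac12\in I$.
- If both are true, $T(x_0)$ is contrary. By (I3) the status is unknown, so $T(x_0)$ does not reset. Set the status to keep.

*Counting.* Let $k=|K|$. No two rows match, so (I1) and (I2) allow at most $n(k^2+1)(k+1)$ rows. Each row has at most $k$ cut points, all at most $\kappa$, and at most $(2k+1)|\Sigma|$ entries. New cut points leave old samples in place, so entries persist. Each entry has at most two successors over time. Every new suffix separates a successor from a row it matched before. The numbers of rows and repairs are therefore bounded by a fixed polynomial $p(M)$.

For arbitrary $M$ we run the same procedure. We restart with $2M$ if either number exceeds $p(M)$, a cut point exceeds $2^M$, or the last case above meets a settled status. This happens only if $M<\|\mathcal A\|$. So $M<2\|\mathcal A\|$ throughout, and the lemma follows. ∎

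## Appendix B: Proofs of Lemmas 3 and 4 and Theorems 1 and 2

*Proof (of Lemma 3).* First, all constructed nodes satisfy Definition 4. A free child that is not idle comes from a point cell, so its age is an integer and its clock is in $K_{\mathcal H}$. Promotion preserves this. A rigid child has a non-idle parent, and its cell corresponds to a whole gap. So its age is a midpoint and its clock is in $K_{\mathcal H}+\frac12$. A reported root has clock $0$.

Relate each state $((u,x,s),t)$ of $\mathcal B$, with $t$ in the range, to the states of $\mathcal H$ equivalent to $s(t)$. This relation respects acceptance and delays. We show that it respects the transition added for a task, at every $t\in I$.

If the task is not rigid, then $s(t)\cdot a\sim s'$ for all $t\in I$. This is clear if $I$ is a point or $\mathcal H$ resets. Otherwise $s'$ is idle and Lemma 1(1) applies. This settles Rule 1.

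In Rules 3 and 4, the destination $(\hat u,\hat x,\hat s)$ has $\hat x\le t_0$, so its range contains $I$. We know $s'\sim\hat s(t_0)$ and need $s(t)\cdot a\sim\hat s(t)$. For a point cell there is nothing to prove. Note that if $t<t_0$, then $t_0$ is a midpoint and $t>t_0-\frac12$, so the clocks of $\hat s(t)$ and $\hat s(t_0)$ lie in one gap.

- If $s'$ is idle, then so is $\hat s(t_0)$. Lemma 1(1) gives $\hat s(t)\sim\hat s(t_0)\sim s'\sim s(t)\cdot a$.
- If the task is rigid, the claim follows for $t\ge t_0$ by letting time pass, and for $t<t_0$ by Lemma 1(2).

Hence $\mathcal B$ is equivalent to $\mathcal H$.

For parts 1 and 2, we prove along the construction that every lag is a multiple of $\frac12$, and that the lag of a non-idle node is an integer. The first root has lag $0$.

- For a reported root, the clock of $\mathcal A$ at time $t_0$ lies in $\frac12\mathbb N$. So $\mathcal A$ takes the same transition at $t_0+\frac18$ and $t_0+\frac14$. Without a reset, both words in (C4) would reach the same state. Thus the root is genuine and has lag $0$.
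- For a rigid child, the parent has integer lag and $t_0$ is a midpoint. So $\mathcal A$ takes the same transition at $t_0$ and $t_0+\frac14$. By (C3) it does not reset, and the lag is inherited.
- For a free child, either the lag is inherited, or $\mathcal A$ resets and the child is genuine with lag $-t_0$. Promotion adds $t_0$ to the lag. If the child is not idle, then $t_0$ and the lag of the parent are integers.

For part 3, suppose two such nodes have the same target location. If the later one is not a root, the two words in (C1) reach equivalent states of $\mathcal A$. If both are roots, the same holds for (C2). Either way a check would have failed. ∎

*Proof (of Lemma 4).* *Eager.* By Rule 1, the states of the roots are pairwise inequivalent. Their clocks lie in $K_{\mathcal H}\cup\{\infty\}$, so there are polynomially many roots and sweeps. A rigid node $(u,x,(p,y))$ has the same value $y-x$ as its root. By Rule 3, the rigid nodes of a tree therefore have different locations $p$. Thus each sweep takes polynomial time.

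In the last sweep all children are rigid. By Lemma 3(2), each node has the lag of its root, which lies in $\frac12\mathbb N$. Group the lags into the $2\kappa+1$ values up to $\kappa$ and one class above $\kappa$. By Lemma 3(3), each group contains at most $n$ nodes.

*Lazy$(N)$.* A successful sweep has at most $1+(N-1)N\le N^2$ roots and at most $N$ nodes per tree. Now let $N\ge n$. A tree with $N+1$ nodes contains a genuine free node. Otherwise all its nodes would have the same lag by Lemma 3(2), contradicting Lemma 3(3). Reported roots are genuine too, so every unfinished sweep adds a genuine root.

Choose one such root from each unfinished sweep, and include the first root. All have lag $0$, and they were added at different times. So their target locations differ, and at most $n-1$ sweeps are unfinished.

*Exact$(N)$.* Let $N\ge n$, and suppose all current roots are genuine. Then all have lag $0$, so the same argument finds a genuine free node among any $N+1$ nodes of the whole sweep. Hence some branch adds only genuine roots. This branch never has more than $n$ roots, so it ends in a finished sweep.

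A sweep with $j\le N$ roots has at most $N+1-j$ continuations. The number of sweeps is therefore at most $\sum_{j=1}^N N!/(N+1-j)!\le2\cdot N!$.

Finally, each child extends the word of its parent by one action and a delay of at most $\max K_{\mathcal H}+1$, and so does each reported root. All words thus have polynomial size. The time bounds follow from Lemma 1(3). ∎

*Proof (of Theorem 1).* Every pass through lines 2–4 except the last ends with a repair. By Lemma 2, the number of passes and $\|\mathcal H\|$ are polynomial in $\|\mathcal A\|$ alone.

Apply Lemma 4 with a minimal DOTA in the role of $\mathcal A$. It shows that Lazy and Exact stop at some $N\le n(L)$, with a hypothesis or a failed check. Together with Lemma 4(1) for $\mathcal A$ itself, this gives the size bounds. It also shows that line 3 takes time $\mathrm{poly}(\|\mathcal A\|)$ in fast mode and $n!\cdot\mathrm{poly}(\|\mathcal A\|)$ in frugal mode.

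Words from failed checks have size $\mathrm{poly}(\|\mathcal A\|)$. By Lemma 2, the table therefore takes time $\mathrm{poly}(\|\mathcal A\|,\ell)$.

In line 5, $\mathcal H$ recognizes $L$, so the omitted checks would all pass. Exact returns a DOTA for $L$ with $n(L)$ locations, in time $n!\cdot\mathrm{poly}(\|\mathcal A\|)$. ∎

*Proof (of Theorem 2).* In Appendix A.1, let $\sim_0$ relate all states, and let (1) also require equal outputs on the two transitions. Whenever that proof moves a clock value within a gap, it keeps the same transition and hence the same output. So Lemma 1 still holds.

In Appendix A.2, the search for an error can now reach a word $e'$ without actions. Then $L(W(x_0))\ne L(W(x_1))$. Bisection gives $z\in\frac14\mathbb N\cap[x_0,x_1)$ with $T(z)\ne T(z+\frac14)$. One of $z$ and $z+\frac14$ is an admissible integer in $I$, and we add it as a cut point.

All other arguments only test values of $L$ for equality, on suffixes that contain an action. They apply unchanged. ∎

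## Appendix C: Proofs of Theorems 3, 4 and 5

We use three observations about a language $L_0$. In Theorems 3 and 4, let $X$ be the set of words with at most $D$ actions and all dates in $\frac14\mathbb N\cap[0,D]$. Here $D$ is a polynomial in $n$, large enough for all words used below. In Theorem 5, let $X$ contain all words. The start of a run counts as a reset at date $0$.

**(O1) Adversary.** Suppose every DOTA with at most $N$ locations disagrees with $L_0$ somewhere in $X$. Suppose also that a random target disagrees with $L_0$ on each fixed word with probability at most $\eta$. Then a learner whose hypotheses on these targets have at most $N$ locations makes at least $1/\eta-1$ queries on one of them.

To see this, treat the output as one more equivalence query. Answer according to $L_0$, with counterexamples from $X$. Each answer labels a single word. After fewer than $1/\eta$ answers, some target agrees with all of them, and every hypothesis so far is wrong for that target.

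For the next two observations, let $\mathcal B$ be a DOTA that agrees with $L_0$ on $X$.

**(O2) Integer resets.** Suppose $w\cdot f\in L_0$ has all dates in $\frac12\mathbb N$, its last action $f$ has an integer date, and $w\cdot\frac14\cdot f\notin L_0$. Then the last reset of $\mathcal B$ before $f$ has an integer date. Otherwise the clock at $f$ would be a midpoint, and both words would take the same transitions.

**(O3) Signatures.** Fix a set $\mathcal E$ of words. Say that $u$ *expects* $(t,e)$ if this is the only pair with $t\ge0$, $e\in\mathcal E$ and $u\cdot t\cdot e\in L_0$. The *signature* of $u$ is $(e,c)$, where $c$ is the clock of $\mathcal B$ after $u\cdot t$. Words with different signatures reach different locations.

Indeed, let $u,u'$ expect $(t,e),(t',e')$ and reach one location with clocks $y\le y'$. Then $u\cdot(y'-y+t')\cdot e'$ is accepted. So $e=e'$ and $y+t=y'+t'$.

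### C.1 Proof of Theorem 3

We construct a language $L_0$ in which a suitable reset can postpone the need for one extra location, but only $m$ times. A target makes $m$ secret choices between two such resets and omits the extra location. The omission shows only on words that guess all its choices.

*The language.* The actions are $\mathsf s,\mathsf 0,\mathsf 1,\mathsf b,\mathsf g,\mathsf f,\mathsf p,\mathsf p_0,\mathsf p_1$. A *schedule* is $\mathsf s$ at date $t_0=0$, followed by $j\ge0$ *steps* from $\{\mathsf 0,\mathsf 1\}$. The steps have integer dates $t_1<\dots<t_j\le2m$ with $t_i\equiv i\pmod4$.

The *mode* of the schedule is $(j\bmod4,\beta)$, where $\beta$ is the last odd-numbered step, or $0$ if $j=0$. Number the modes $\mu=1,\dots,8$, and put
$$P_\mu=2m+4+\mu(2m+1),\qquad C=P_8=18m+12 .$$
The language $L_0$ consists of the following words.

1. A single $\mathsf b$, at any date.
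2. $\mathsf g$ at a date in $(c-1,c)$, then $\mathsf f$ at date $c$, for $c\in\{1,\dots,C\}\setminus\{4\}$.
3. A schedule of mode $\mu$, then $\mathsf f$ at date $P_\mu$.
4. A schedule with even $j$, then $\mathsf p$ at a date in $(t,t+1)$, then $\mathsf f$ at date $t+2-\beta$. Here $t\le2m$ is an integer with $t\equiv j\pmod4$.
5. A schedule, then $\mathsf p_\gamma$ at a date in $(2m,2m+1)$, then $\mathsf f$ at date $2m+4-\gamma$, for $\gamma\in\{0,1\}$.

*Agreement on $X$ needs $C+3$ locations.* Take $\mathcal E=\{\mathsf f\}$. We place $\mathsf g,\mathsf p,\mathsf p_\gamma$ at midpoints, so by (O2) $\mathcal B$ does not reset on them. Item 2 gives the signatures $(\mathsf f,c)$ for all $c\le C$ except $4$.

To obtain $(\mathsf f,4)$, we build a schedule with $t_i=i$. We keep the clock $\gamma_i$ of $\mathcal B$ after step $2i$ in $\{0,1\}$, starting from $\gamma_0=0$. Play the step $\gamma_{i-1}$ at date $2i-1$ and any step at date $2i$. If $\mathcal B$ resets on neither, its clock is $\gamma_{i-1}+2$, and $\mathsf p$ at date $2i+\frac12$ gives signature $(\mathsf f,4)$. Otherwise $\gamma_i\in\{0,1\}$ and we continue. If we reach date $2m$ in this way, $\mathsf p_{\gamma_m}$ gives signature $(\mathsf f,4)$.

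By (O3) we have $C$ distinct rejecting locations. There are three more.

- The initial location accepts $\mathsf b$ at every clock value up to $D$. The words above cannot be continued by $\mathsf b$.
- The word $\mathsf f$ at date $0$ reaches a rejecting location with clock $0$, and no continuation in $X$ is accepted. By waiting, we see that this location differs from all the previous ones.
- Some location is accepting.

*Targets with $C+2=n$ locations.* For $\pi\in\{0,1\}^m$, the DOTA $\mathcal A_\pi$ has an initial location, an accepting location, a sink, and locations $q_c$ for $c\in\{1,\dots,C\}\setminus\{4\}$. From $q_c$, the action $\mathsf f$ at clock $c$ leads to the accepting location. All unspecified transitions lead to the sink.

The numbers $P_\mu-o$ with $0\le o\le2m$ list $\{2m+5,\dots,C\}$ without repetition. We let $q_{P_\mu-o}$ also represent a schedule of mode $\mu$ whose last reset had date $o$. The current date is then the clock plus $o$, so guards can test dates. The transitions are as follows.

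- From the initial location, $\mathsf b$ accepts. The action $\mathsf s$ at date $0$ enters the location for the empty schedule. The action $\mathsf g$ in $(c-1,c)$ enters $q_c$ without reset. It arrives so late that only $\mathsf f$ is still enabled there.
- A legal step at date $t$ updates the mode; let $\beta$ be the bit of the new mode. If $t=2i-1$, the step resets iff the clock is $\beta+1$ and $\pi_i=1$. If $t=2i$, it resets iff the clock is $\beta+2$.
- A legal $\mathsf p$ or $\mathsf p_\gamma$ whose $\mathsf f$ is due at date $F$ leads to $q_{F-o}$ without reset. Here $1\le F-o\le2m+4$. If $F-o=4$, it leads to the sink instead.

So $\mathcal A_\pi$ can differ from $L_0$ only when $F-o=4$. In item 4 this would mean $t-o=\beta+2\le3$. Since $o\le t_j\le t$ and $t_j\equiv t\pmod4$, we would have $t_j=t$. The last step would then have seen clock $\beta+2$ at an even date without resetting, which is impossible. So every error is in item 5, with $o=2m-\gamma$.

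We claim that a reset at date $2i-1$ or $2i$ occurs at date $2i-\pi_i$. Moreover, the word then has a step $\beta$ at date $2i-1$, and the previous reset had date $2i-2-\beta$.

For an odd date this is the rule itself. For an even date, the previous reset had date $2i-2-\beta\ge2i-3$. The preceding step is no earlier and its date is congruent to $2i-1$ modulo $4$, so its date is $2i-1$. That step saw clock $\beta+1$ and did not reset, so $\pi_i=0$. This proves the claim.

Apply the claim for $i=m,m-1,\dots,1$. An erroneous word has $\gamma=\pi_m$, and its steps at dates $3,5,\dots,2m-1$ are $\pi_1,\dots,\pi_{m-1}$. Each word is thus misclassified by at most one $\mathcal A_\pi$. Now (O1) applies with $N=n$ and $\eta=2^{-m}$. ∎

### C.2 Proof of Theorem 4

Let $k=2^h$ be the largest power of two that is at most $\kappa/9$, and let $G=\lfloor n/(2r)\rfloor$. Then $k\ge2$, $k>\kappa/18$ and $G\ge n/(4r)$. Hence $Gk>n\kappa/(72r)$.

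*The language.* A word of $L_0$ has rounds $i=0,\dots,h-1$. Round $i$ starts at an integer date $S_i$, with $S_0=0$. It begins with a bit $\beta_i$ at a date in $(S_i,S_i+1)$. Put $U_i=S_i+\beta_i2^i$. Then come $2k$ actions $\mathsf a$ at dates $U_i+t_j$, for integers
$$1\le t_1<\dots<t_{2k}\le4k,\qquad t_j\equiv j\pmod 2 .$$
Put $S_{i+1}=U_i+4k$. After the last round come $G$ actions $\mathsf b$ at dates in $(S_h,S_h+1)$. The word ends with $\mathsf f$ at date
$$F=S_h+1=4kh+1+\textstyle\sum_i\beta_i2^i .$$

*Agreement on $X$ needs $Gk$ locations.* Consider the words of $L_0$ whose bits and $\mathsf b$'s occur at midpoints. Let $R$ be the set of clock values with which $\mathcal B$ reads their final $\mathsf f$. By (O2), the last reset before $\mathsf f$ is at the start or on an $\mathsf a$.

Let $\mathcal E$ consist of the words $e_j=\mathsf b^{G-j}\cdot\frac12\cdot\mathsf f$ for $1\le j\le G$. If a word has value $c\in R$, its prefix ending with the $j$-th $\mathsf b$ has signature $(e_j,c-\frac12)$. By (O3), $\mathcal B$ has at least $G|R|$ locations.

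Suppose $|R|<k$. Since $F$ takes $k$ values, we can choose the bits so that $F\notin R$. Split the $4k$ possible dates of each round into $2k$ consecutive pairs. Fewer than $k$ pairs meet $\{F-c:c\in R\}$. Place the $\mathsf a$'s of the round on $k$ of the other pairs.

In the resulting word, the clock at $\mathsf f$ is $F$, or $F$ minus the date of some $\mathsf a$. Neither value is in $R$, a contradiction. So $|R|\ge k$.

*Random targets.* Draw $r$ independent uniform elements of $\{1,\dots,4k\}$, and let $Y$ be the set drawn. The target follows the definition of $L_0$ and resets exactly on the $\mathsf a$'s with $t_j\in Y$. It rejects if some round has no reset.

Within round $i$, a location stores $i$, the number of $\mathsf a$'s read, and the date of the last reset minus $U_i$. The last quantity lies in $Y$ once the round has had a reset. Before that it lies in $Y-4k-\{0,2^i\}$, or in $\{0,-1\}$ if $i=0$. So it takes at most $3r$ values. It converts clock values into dates relative to $U_i$, and it is positive iff the round has had a reset. The parity condition enforces strictly increasing dates.

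While reading the $\mathsf b$'s, a location stores their number and an element of $Y$. With initial, accepting and sink locations, the total is at most
$$3rh(2k+1)+3+Gr\ \le\ 9rhk+\tfrac n2\ \le\ r\kappa\log\kappa+\tfrac n2\ \le\ n .$$
All constants are below $4k+4k+k/2\le\kappa$.

The target errs only on words of $L_0$ in which some round avoids $Y$. A round uses half of the $4k$ values, so a fixed word is misclassified with probability at most $h2^{-r}$. Since $h\le\log\kappa$, (O1) gives the bound. ∎

### C.3 Proof of Theorem 5

For membership in NP, we may assume that $N$ is less than the number of locations of the input. Guess a branch of Exact$(N)$, with the input as $\mathcal H$ and without checks. By Lemmas 3 and 4, some branch succeeds iff $n(L)\le N$.

For hardness, take a graph with vertex set $V$, edge set $Z$ and minimum vertex cover size $\tau$. Give each edge $e=uv$ an arbitrary orientation, and use it as an action. The *stems* are the words $\epsilon$, $1\cdot e$ and $1\cdot e\cdot1\cdot\mathsf a$ for $e\in Z$. For $x\in V\cup Z$, let $[x,c]$ stand for an action $\mathsf g_x$ at a date in $(c-1,c)$, followed by $\mathsf f_x$ at date $c$. The language $L_0$ consists of:

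1. each stem $w$, followed after any delay by its own action $\mathsf b_w$;
2. $[x,2]$ and $[x,3]$ for $x\in V$, and $[x,1]$ and $[x,2]$ for $x\in Z$;
3. for each edge $e=uv$, the stem $1\cdot e$ followed by $[u,2]$, and the stem $1\cdot e\cdot1\cdot\mathsf a$ followed by $[v,3]$ or $[e,3]$.

We claim that $n(L_0)=2|V|+4|Z|+3+\tau$.

Let $\mathcal B$ recognize $L_0$, and let $\mathcal E$ consist of the actions $\mathsf f_x$. By (O2), item 2 gives $2|V|+2|Z|$ signatures. Each edge $e=uv$ gives a signature outside this list. It is $(\mathsf f_u,1)$ if $\mathcal B$ resets on $e$, $(\mathsf f_v,1)$ if it resets on the following $\mathsf a$, and $(\mathsf f_e,3)$ if it resets on neither. Replacing each such signature by its vertex, or by an endpoint of its edge, yields a vertex cover. So there are at least $\tau$ additional signatures.

The $2|Z|+1$ stems reach further distinct locations, because among all these words only $w$ can be continued by $\mathsf b_w$ after a long delay. The word $\mathsf a$ at date $0$ reaches a location that accepts nothing at any clock value. Finally, there is an accepting location. This proves the lower bound.

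Conversely, take a vertex cover. For each edge $e=uv$, reset on $e$ if $u$ is in the cover, and on the following $\mathsf a$ otherwise. The only signatures beyond item 2 are then $(\mathsf f_x,1)$ with $x$ in the cover. One location for each stem and each signature, an accepting location and a sink recognize $L_0$. This proves the claim.

Using the cover $V$, we obtain in polynomial time a DOTA for $L_0$ with $O(|V|+|Z|)$ locations and $\kappa=3$. Vertex Cover is NP-hard, and under ETH it has no $2^{o(|V|+|Z|)}$-time algorithm [11]. Both statements follow. ∎
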